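\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}

\begin{document}

\begin{center}
{\LARGE\bfseries Sample Size for Uniqueness and Global Convergence of Variational Bayes with Given Response-Specific Predictors\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study mean-field variational Bayes for multivariate regression in which each response has its own predictors and the residual covariance is unknown. Even with the inclusion indicators held fixed, the Gaussian and inverse-Wishart updates solve a nonconvex problem. We determine, up to a universal constant, the sample size that guarantees a single solution. Suppose that the errors are Gaussian, there are $q$ responses, and a given inclusion pattern uses $p$ distinct predictors and has penalized lack of fit $\Delta^2$. If $n\ge C(p+q+\Delta^2)$, then with probability at least $1-e^{-cn}$ the updates have exactly one fixed point and converge to it from every starting value. The design and the residual covariance may be arbitrarily ill conditioned, and the number of coefficients may be of order $n^2$. Examples show that none of the three terms can be reduced in order. The proof also covers maximum likelihood. A correctly specified Gaussian system of seemingly unrelated regressions has a single stationary point with high probability when $n\ge C(p+q)$, whereas for linearly independent predictors its likelihood is unbounded when $n<p+q$.
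\end{abstract}

\section{Introduction}

Variable selection with several responses returns a pattern that records which predictors enter which regression. The coefficients and the residual covariance must then be estimated under that pattern, and competing patterns are compared through the resulting fits. This step is simple when all responses share their predictors, as in the conjugate model of \citet{Brown1998}. When the predictors differ, the coefficient estimates depend on the residual covariance, which in turn depends on them. It is then unclear whether a pattern determines a single fit.

The question arises in the MVP-VB method of \citet{Yang2026}, which extends the variational Bayes approach of \citet{Ormerod2017} to multiple populations and responses. Its algorithm updates a Gaussian factor, an inverse-Wishart factor, and one indicator for each coefficient. The accompanying theory treats a fixed number of iterations in fixed dimension and the global variational optimum in high dimension, with the number of responses fixed in both cases. It does not say whether the two continuous factors have one optimum once the indicators have settled. General convergence results for coordinate ascent require log-concavity or control of the interaction between blocks \citep{Lavenant2024,Bhattacharya2025,Caprio2026}. The posterior here is not log-concave.

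For a given pattern, the likelihood is that of seemingly unrelated regressions \citep{Zellner1962}, and it is usually maximized by iterated generalized least squares \citep{Oberhofer1974}. Its stationary point is unique when the active sets are nested \citep{Andersson1994}. For two equations with one predictor each, \citet{DrtonRichardson2004} found up to five stationary points and showed that the probability of multimodality vanishes asymptotically. \citet{Drton2006} computed all roots for several other small systems, and \citet{Womer2016} found multiple maxima under a cross-equation restriction. Work on larger systems bounds estimation errors, under random-design conditions \citep{Jain2015,Chen2018} or sparsity of the precision matrix \citep{Tan2018}. We are not aware of a unimodality theorem for general systems of growing size.

The closest high-dimensional analysis concerns linear covariance models. \citet{Zwiernik2017} identified a region on which the log-likelihood is concave. It contains the true covariance with high probability once the sample size is a constant multiple of the dimension. Their bound for the maximizer is informative only when the squared dimension is at most of the order of the sample size, and stationary points outside the region are not excluded.

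In this paper, we show that for a given pattern and Gaussian errors the variational problem has exactly one stationary point, with high probability, when $n\ge C(p+q+\Delta^2)$. Here $q$ is the number of responses, $p$ is the number of predictors used by at least one response, and $\Delta^2$ measures lack of fit. The statement covers the entire parameter space, which can have dimension of order $n^2$. We derive a convergence rate valid from every starting value, extend the result to sparse patterns chosen from the data, and obtain the corresponding theorem for maximum likelihood. Three examples show that each term in the sample-size condition is needed. We do not analyze the search over patterns.

\section{Model and Variational Inference}

\subsection{Model and prior specifications}

In each population, the working model of \citet{Yang2026} for $Y\in\R^{n\times q}$ and $X\in\R^{n\times m}$ is
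\[
Y=X(Z\odot B)+\mathcal E,\qquad
\vecop(\mathcal E)\mid\Sigma\sim\mathcal N(0,\Sigma\otimes I_n),
\]
where $Z\in\{0,1\}^{m\times q}$ and $\odot$ is the entrywise product. The priors are
\[
\vecop(B)\mid\Sigma\sim\mathcal N(0,\Sigma\otimes\sigma_B^2I_m),\qquad
\Sigma\sim\mathcal{IW}_q(\nu,\Psi),
\]
with $\sigma_B^2>0$, $\nu>q-1$ and $\Psi\succ0$. Populations are linked only through the prior on the indicators. Once the indicators are given, they separate under all four sharing options of that paper, so we omit the population index.

A predictor is \emph{retained} if its row of $Z$ is nonzero. We write $p$ for the number of retained predictors and $|Z|\le pq$ for the number of ones in $Z$.

\subsection{Variational inference}

Set the matrix $W$ of variational inclusion probabilities equal to $Z$. Write $\Gamma=\diag\{\vecop(Z)\}$ and $R(B)=Y-X(Z\odot B)$, and let $\Omega$ be the variational mean of $\Sigma^{-1}$. The optimal factor for $\vecop(B)$ is $\mathcal N(\mu,V)$, where
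\begin{equation}\label{eq:gauss}
V^{-1}=\Omega\otimes\sigma_B^{-2}I_m+\Gamma(\Omega\otimes X^\top X)\Gamma,\qquad
\mu=V\Gamma(\Omega\otimes X^\top)\vecop(Y).
\end{equation}
Given this factor, the optimal factor for $\Sigma$ is inverse-Wishart with $\nu+n+m$ degrees of freedom. Its mean precision $\Omega^+$ satisfies
\begin{equation}\label{eq:wishart}
(\nu+n+m)(\Omega^+)^{-1}=\Psi+\E_{\mu,V}\{R(B)^\top R(B)+\sigma_B^{-2}B^\top B\}.
\end{equation}
We call the map $\Omega\mapsto\Omega^+$ a \emph{sweep}. For a general $W\in[0,1]^{m\times q}$, the sweep is defined by also averaging $V^{-1}$, $V^{-1}\mu$ and the right side of \eqref{eq:wishart} over independent $Z_{ir}\sim\operatorname{Bernoulli}(W_{ir})$.

Let $\cL(\Omega)$ be the evidence lower bound (ELBO) at the inverse-Wishart factor with mean precision $\Omega$ and the Gaussian factor \eqref{eq:gauss}. Up to an additive constant,
\begin{equation}\label{eq:elbo}
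\begin{aligned}
-2\cL(\Omega)={}&-(\nu+n+m)\log\det\Omega+\log\det V^{-1}\\
&+\min_B\tr\bigl[\Omega\{\Psi+R(B)^\top R(B)+\sigma_B^{-2}B^\top B\}\bigr].
\end{aligned}
\end{equation}
Maximizing $\cL$ is equivalent to maximizing the ELBO over both continuous factors. The stationary points of $\cL$ are the fixed points of the sweep.

\subsection{Inference from summary statistics}

In the summary-data implementation, $X^\top X$, $X^\top Y$ and $Y^\top Y$ are replaced by $nD$, $n\hat B$ and $nL$. These matrices may come from different samples. As in \citet{Yang2026}, they are required to satisfy
\begin{equation}\label{eq:psd}
\begin{pmatrix}D&\hat B\\ \hat B^\top&L\end{pmatrix}\succeq0.
\end{equation}

\section{Theoretical Properties}

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,A'\rangle=\tr(A^\top A')$. The symbols $C_0,c_0,c_1$ denote positive universal constants, which we have not optimized. All proofs are in the Supplementary Material.

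Let $M$ be the true mean of $Y$ and $\Sigma_0$ the true residual covariance. The penalized lack of fit of the pattern $Z$ is
\begin{equation}\label{eq:misfit}
\Delta^2=\min_B\Bigl[\|\{M-X(Z\odot B)\}\Sigma_0^{-1/2}\|_F^2+\sigma_B^{-2}\|B\Sigma_0^{-1/2}\|_F^2\Bigr].
\end{equation}

\begin{assumption}
The pattern $Z$ is nonrandom, and the following hold.
\begin{enumerate}
\item[(A1)] The matrices $X$ and $M$ are nonrandom, and the rows of $Y-M$ are independent $\mathcal N_q(0,\Sigma_0)$ vectors with $\Sigma_0\succ0$.
\item[(A2)] The sample size satisfies $n\ge C_0(p+q+\Delta^2)$, where $C_0$ is sufficiently large.
\end{enumerate}
\end{assumption}

Condition (A1) covers random designs independent of the errors, by conditioning. It allows exactly collinear predictors and nearly collinear responses. In Condition (A2), if $M=XB_0$ and $Z$ contains the support of $B_0$, then $\Delta^2\le\sigma_B^{-2}\|B_0\Sigma_0^{-1/2}\|_F^2$. This is bounded under either set of assumptions in \citet{Yang2026}. For every pattern, $\Delta^2\le\|M\Sigma_0^{-1/2}\|_F^2$, so patterns that omit true predictors are also covered when the total signal-to-noise ratio is small. The hyperparameters $\nu$ and $\Psi$ are otherwise unrestricted.

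\subsection{Uniqueness and convergence}

\begin{theorem}\label{thm:unique}
Suppose that Assumption 1 holds. With probability at least $1-e^{-c_0n}$, the following statements are true.
\begin{enumerate}
\item[(i)] The sweep has exactly one positive definite fixed point $\hat\Omega$, and $\hat\Omega$ is the global maximizer of $\cL$.
\item[(ii)] For every compact set $\mathcal K$ of positive definite matrices with $\hat\Omega$ in its interior, there is a neighborhood of $Z$, depending on $\mathcal K$ and the data, such that the sweep for each $W$ in that neighborhood has exactly one fixed point in $\mathcal K$.
\end{enumerate}
\end{theorem}

Part (i) excludes saddle points as well as secondary maxima. Part (ii) shows that the fixed point is stable when the inclusion probabilities are close to, but not exactly, zero and one.

The sample size is compared with $p+q$, although the model can have $pq+q(q+1)/2$ parameters. When $p$ and $q$ are proportional to $n$, a comparison of objective values is too coarse to locate the stationary points. The proof instead constructs a candidate that is an odd Lipschitz function of the noise. It then shows that any competing stationary point would have a low-rank component strongly correlated with the candidate's weighted residual. The use of oddness goes back to the unbiasedness argument of \citet{Kakwani1967}.

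\begin{theorem}\label{thm:rate}
Suppose that Assumption 1 holds, and put $N=\nu+n+p$ and $\lambda=N/(\nu+n+m)$. Let $\Omega^{(t)}$ be the result of $t$ sweeps and let $g_t=2\{\cL(\hat\Omega)-\cL(\Omega^{(t)})\}/N$. The event in Theorem~\ref{thm:unique} can be chosen so that, for every $\Omega^{(0)}\succ0$, we have $\Omega^{(t)}\to\hat\Omega$ and
\begin{equation}\label{eq:rate}
g_{t+1}\le g_t-c_1\lambda\min(g_t,1),\qquad t\ge0.
\end{equation}
Consequently, for $0<\delta<1$, $g_t\le\delta$ whenever $t\ge\{g_0+\log(1/\delta)\}/(c_1\lambda)$. Conversely, if $\Omega^{(0)}=\hat\Omega/4$, then $\Omega^{(t)}\preceq\hat\Omega/2$ for all $t\le(m-p)(\log2)/N$.
\end{theorem}

The rate in \eqref{eq:rate} involves no condition number. The converse shows that the factor $1/\lambda$ is needed: predictors that enter no regression still slow the covariance update. Deleting them leaves the fixed point unchanged and gives $\lambda=1$.

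Because the failure probability is exponentially small, the pattern may be chosen from the same data.

\begin{corollary}\label{cor:selected}
Suppose that (A1) holds in populations $k=1,\ldots,K$, with sample sizes $n_k$, and that integers $s_k$ satisfy $s_k\log(emq)\le c_0n_k/2$. With probability at least $1-\sum_ke^{-c_0n_k/2}$, the conclusions of Theorems~\ref{thm:unique} and \ref{thm:rate} hold simultaneously for all $k$ and all patterns $Z_k$ that satisfy $|Z_k|\le s_k$ and (A2).
\end{corollary}

The corollary allows $m$ to be much larger than $n_k$. It applies to any rule for selecting among these patterns, including rules that share information across populations.

\subsection{The likelihood of seemingly unrelated regressions}

The argument also applies without priors and under arbitrary linear restrictions on the coefficients.

\begin{theorem}\label{thm:ml}
Suppose that (A1) holds and that $X$ has $p$ columns. Let $\mathcal B$ be a nonrandom linear subspace of $\R^{p\times q}$, and suppose that
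\[
n\ge C_0\Bigl\{p+q+\min_{B\in\mathcal B}\|(M-XB)\Sigma_0^{-1/2}\|_F^2\Bigr\}.
\]
With probability at least $1-e^{-c_0n}$, the following statements are true.
\begin{enumerate}
\item[(i)] The Gaussian likelihood of $(XB,\Sigma)$, with $B\in\mathcal B$ and $\Sigma\succ0$, has exactly one stationary point, which is its global maximum.
\item[(ii)] The profile likelihood of $XB$ decreases strictly along every ray from the estimate.
\item[(iii)] Iterated generalized least squares converges to the estimate from every start. It satisfies \eqref{eq:rate} with $N=n$, $\lambda=1$, and $\cL(\Omega)$ equal to the log-likelihood at $\Sigma=\Omega^{-1}$ maximized over $B$.
\end{enumerate}
\end{theorem}

For correctly specified zero restrictions, the order $p+q$ is necessary for every pattern. Let $X$ have rank $p$, let each predictor enter some equation, and let $n<p+q$. After projection off the columns of $X$, the $q$ responses lie in a space of dimension $n-p<q$, which any $q-1$ of them span almost surely. Hence $Yv=Xa$ for some $a$ and some $v$ with no zero entry. Each row of $B$ has a free entry, so $Bv=a$ can be solved within the pattern. The residual matrix then has a null vector, and the likelihood is unbounded. Thus unimodality requires only a constant multiple of the sample size needed for the estimator to exist.

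\subsection{A criterion for summary statistics}

With external summaries, (A1) need not hold. The next condition can be checked directly. Let $\mathcal I$ index the retained predictors and put $L_Z=\hat B_{\mathcal I,\cdot}^\top D_{\mathcal I,\mathcal I}^\dagger\hat B_{\mathcal I,\cdot}$, where $\dagger$ denotes the pseudoinverse.

\begin{proposition}\label{prop:summary}
Suppose that \eqref{eq:psd} holds, $n\ge49p$, and
\[
\tr\{L_Z(L-L_Z+\Psi/n)^{-1}\}\le1/400.
\]
Then the conclusions of Theorems~\ref{thm:unique} and \ref{thm:rate} hold for the summary-data sweep.
\end{proposition}

The left side is a regularized Hotelling--Lawley trace. For a full-rank design and small $\Psi$, noise alone makes it of order $pq/n$, so the criterion does not reach the range of Theorem~\ref{thm:unique}. Scenario III below shows that the trace cannot be replaced by the largest eigenvalue.

\section{Examples with Several Optima}

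\subsection{Settings}

We consider one scenario for each term of (A2). All three are solved analytically. In each, (A1) holds with $\Sigma_0=I_q$, $m=p$ and $X^\top X=nI_p$.

\begin{description}
\item[Scenario I.] \textit{Many predictors.} Let $q=2$, $M=0$, and let $n$ be a multiple of $16$. Each response has $n/4$ predictors of its own, and $7n/16$ further predictors enter both regressions. Thus $p=15n/16$ and $\Delta=0$.

\item[Scenario II.] \textit{Many responses.} Let $q=n\ge3$, $p=2$ and $M=0$, so that $\Delta=0$. The only ones in $Z$ are $Z_{11}$ and $Z_{22}$. The hyperparameters are $\sigma_B^2=t$, $\Psi=t^{-1}I_q$ and a fixed $\nu$.

\item[Scenario III.] \textit{Omitted effects.} Let $p=q\ge2$ be fixed and $M=\beta X$, where $\beta>0$ and $(1+\beta^2)^q>1+q^2\beta^2$. The pattern has zeros on its diagonal and ones elsewhere. Here $\Delta^2\le nq\beta^2$.
\end{description}

\subsection{Results}

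\begin{proposition}\label{prop:examples}
In Scenarios I and III, fix the hyperparameters and let $n\to\infty$.
\begin{enumerate}
\item[(i)] In Scenario I, with probability tending to one, $\cL$ has two local maximizers whose inverses converge in probability to
\[
\frac13\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}
\quad\text{and}\quad
\frac13\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.
\]
\item[(ii)] In Scenario II, almost surely, $\cL$ has at least two local maximizers for all sufficiently large $t$.
\item[(iii)] In Scenario III, with probability tending to one, $\cL$ has at least $2^{q-1}$ local maximizers.
\end{enumerate}
\end{proposition}

In Scenario I the model is correct and the responses are independent, yet there are fitted correlations near both $1/2$ and $-1/2$. The mechanism resembles the missing-data example of \citet{Murray1977}. The underestimated variances reflect the effect of conjugate slabs described by \citet{Moran2019}.

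Scenario III with $q=2$ is a misspecified instance of the model of \citet{DrtonRichardson2004}, and $\beta^2=3$ gives $\Delta^2\le6n$. Together, the three scenarios show that no term in (A2) can be replaced by one of smaller order. For large $q$, Scenario III permits arbitrarily small $\beta$. Exponentially many optima can therefore occur even when all canonical correlations between $X$ and $Y$ are small.

\section{Discussion}

In this article, we have asked whether an inclusion pattern determines the rest of the variational posterior. Under Gaussian errors it does so with high probability once the sample size is a sufficiently large multiple of $p+q+\Delta^2$. Restarting the continuous updates is then unnecessary, and the optimal ELBO of the pattern can be computed from any starting value. The same conclusion holds for the classical likelihood.

Several questions remain open. The constants from the proof are large, and the best value of $C_0$ is unknown. The neighborhood in Theorem~\ref{thm:unique}(ii) is not quantified, and the full algorithm may still have different fixed points with different patterns. Finally, the proof uses the independence of the fitted and residual parts of a Gaussian sample, so other error distributions would require a further argument.

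\section*{Supplementary material}

The case $p=0$ is covered below by taking $d=0$, so that all $d\times q$ matrices vanish.

\subsection*{S1. Reduction to a normalized problem}

Let $\cV$ be a linear subspace of $\R^{d\times q}$, and let $P$ and $P_\perp$ be the orthogonal projections onto $\cV$ and $\cV^\perp$. For symmetric $H$, let $H_\cV$ be the operator $A\mapsto P(AH)$ on $\cV$. Given $E\in\R^{d\times q}$, $N>0$ and $\theta\in\{0,1\}$, define
\begin{align*}
\phi(\Omega)&=-\log\det\Omega+\frac\theta N\log\det\Omega_\cV,\\
J(A,\Omega)&=\tr\{\Omega(I+A^\top A)\}+\phi(\Omega),\qquad
F(\Omega)=\min_{A\in E+\cV}J(A,\Omega).
\end{align*}
The minimizer $A_\Omega$ is the unique point of $E+\cV$ with $A_\Omega\Omega\in\cV^\perp$. Throughout, $\Sigma=\Omega^{-1}$, and likewise with primes. Let $\Theta$ be a centered Gaussian element of $\cV$ with covariance $(\Omega_\cV)^{-1}$, and put $Q(\Sigma)=\theta N^{-1}\E(\Theta^\top\Theta)$. The derivative of $\log\det\Omega_\cV$ in direction $H$ is $\E\langle\Theta,\Theta H\rangle$. Hence
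\[
\nabla\phi(\Omega)=Q(\Sigma)-\Sigma,\qquad
\nabla F(\Omega)=I+A_\Omega^\top A_\Omega+Q(\Sigma)-\Sigma.
\]
For $0<\lambda\le1$, the normalized sweep is
\begin{equation}\label{eq:sweep}
(\Omega^+)^{-1}=\Sigma+\lambda\nabla F(\Omega)
=(1-\lambda)\Sigma+\lambda\{I+A_\Omega^\top A_\Omega+Q(\Sigma)\}.
\end{equation}

We now put \eqref{eq:gauss}--\eqref{eq:elbo} in this form. Under \eqref{eq:gauss}, the $m-p$ rows of $B$ that are not retained are independent $\mathcal N(0,\sigma_B^2\Sigma)$ vectors, independent of the other rows. They contribute $(m-p)\log\det\Omega$ and a constant to \eqref{eq:elbo}, and $(m-p)\Sigma$ to the right side of \eqref{eq:wishart}. Having recorded these terms, we restrict $X$, $Z$ and $B$ to the retained predictors.

Let $(U,U_\perp)$ be an orthogonal matrix such that $U$ spans the columns of $X$. Define
\[
S=\Psi+Y^\top U_\perp U_\perp^\top Y,\qquad
\cA(B)=\begin{pmatrix}U^\top R(B)\\ B/\sigma_B\end{pmatrix}S^{-1/2}.
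\]
The map $\cA$ is affine and injective. Its range is $E+\cV\subset\R^{d\times q}$ with $d\le2p$, where $E$ is any value of $\cA$ and $\cV$ depends on $Y$ only through $S$. Moreover,
\[
\Psi+R(B)^\top R(B)+\sigma_B^{-2}B^\top B=S^{1/2}\{I+\cA(B)^\top\cA(B)\}S^{1/2}.
\]
Take $\theta=1$, $N=\nu+n+p$ and $\lambda=N/(\nu+n+m)$, and use $S^{1/2}\Omega S^{1/2}/N$ as the new variable $\Omega$. Under the Gaussian factor, $\cA(B)$ then has mean $A_\Omega$ and covariance $(N\Omega_\cV)^{-1}$. Therefore $-2\cL/N$ equals $F$ up to a constant, and \eqref{eq:wishart} becomes \eqref{eq:sweep}.

For maximum likelihood, set $\Psi=0$ and $\cA(B)=U^\top(Y-XB)S^{-1/2}$ for $B\in\mathcal B$. Provided $S\succ0$, the same reduction holds with $\theta=0$, $N=n$ and $\lambda=1$. The points of $E+\cV$ correspond one to one to the fitted matrices $XB$, the log-likelihood is $-nJ/2$ up to a constant, and \eqref{eq:sweep} is iterated generalized least squares.

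In Sections S2 and S3 we assume $d/N\le\epsilon$, where $\epsilon=1/25$.

\subsection*{S2. A deterministic condition for uniqueness}

The map $Q$ is increasing in the semidefinite order, because $(\Omega_\cV)^{-1}$ increases with $\Sigma$. The matrix $\Theta\Omega^{1/2}$ is a standard Gaussian element of the subspace $\cV\Omega^{1/2}$. Thus $\E\|\Theta\Omega^{1/2}v\|^2\le d\|v\|^2$ for every $v$, and
\begin{equation}\label{eq:Q}
0\preceq Q(\Sigma)\preceq\epsilon\Sigma,\qquad \tr\{\Omega Q(\Sigma)\}=\theta\dim(\cV)/N.
\end{equation}
Put $\tilde H=\Omega^{-1/2}H\Omega^{-1/2}$. The second derivative of $-\log\det\Omega$ in direction $H$ is $\|\tilde H\|_F^2$. That of $-\log\det\Omega_\cV$ is the squared Hilbert--Schmidt norm of the compression of $A\mapsto A\tilde H$ to $\cV\Omega^{1/2}$, which is at most $d\|\tilde H\|_F^2$. Hence $\phi+(1-\epsilon)\log\det$ is convex. In particular, $\phi$ has a positive definite Hessian and
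\begin{equation}\label{eq:mono}
\langle\nabla\phi(\Omega')-\nabla\phi(\Omega),\Omega'-\Omega\rangle
\ge(1-\epsilon)\|\Sigma^{1/2}(\Omega'-\Omega)\Sigma'^{1/2}\|_F^2.
\end{equation}

\begin{lemma}\label{lem:profile}
For every $A\in\R^{d\times q}$, the function $J(A,\cdot)$ has a unique minimizer $\Omega(A)$. Put $G(A)=A\Omega(A)$. Then:
\begin{enumerate}
\item[(a)] $(1-\epsilon)(I+A^\top A)^{-1}\preceq\Omega(A)\preceq(I+A^\top A)^{-1}$;
\item[(b)] $A^\top A\succeq A'^\top A'$ implies $\Omega(A)\preceq\Omega(A')$;
\item[(c)] $\tr\{\Omega(A)(I+A^\top A)\}$ does not depend on $A$;
\item[(d)] on $\{\|A\|_2\le1/5\}$, the maps $\Omega(A)$ and $G(A)-A$ are Lipschitz in Frobenius norm, with constants $1/2$ and $1/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $J(A,\cdot)$ is strictly convex, and its stationarity equation is $\Sigma=I+A^\top A+Q(\Sigma)$. Iterate the right side, starting from $I+A^\top A$. The iterates increase and, by \eqref{eq:Q}, stay below $(I+A^\top A)/(1-\epsilon)$. Their limit solves the equation, which proves existence and (a). Each iterate is increasing in $A^\top A$, which gives (b). Multiplying the equation by $\Omega$, taking traces and using \eqref{eq:Q} gives (c).

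For (d), apply \eqref{eq:mono} to $\Omega=\Omega(A)$ and $\Omega'=\Omega(A')$. Since $\Sigma,\Sigma'\succeq I$,
\[
(1-\epsilon)\|\Omega-\Omega'\|_F\le\|A^\top A-A'^\top A'\|_F\le\tfrac25\|A-A'\|_F.
\]
This proves the first bound. By (a), $\|\Omega-I\|_2\le2/25$. The increment of $G(A)-A$ is $(A-A')(\Omega-I)+A'(\Omega-\Omega')$, and $2/25+1/10<1/5$.
\end{proof}

Let $\Pi$ be the Frobenius projection onto the convex set $\{\|A\|_2\le1/5\}$, and put $h(A)=G(\Pi A)-\Pi A$. This map is odd and $(1/5)$-Lipschitz on all of $\R^{d\times q}$. By the contraction principle there is a unique $A_*=A_*(E)$ with
\[
A_*=P_\perp E-Ph(A_*).
\]
Put $G_*=G_*(E)=A_*+h(A_*)=P_\perp\{E+h(A_*)\}$. Then $A_*\in E+\cV$ and $G_*\in\cV^\perp$. Both are odd functions of $E$. Both are $(5/4)$-Lipschitz, since $(1-1/5)^{-1}=1+(1/5)(5/4)=5/4$. We will verify the condition
\begin{equation}\label{eq:cond}
\|A_*\|_2\le\frac15,\qquad
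\langle G_*,T\rangle\le\frac{\sqrt{\rank T}}{15}\,\|P_\perp T\|_F
\quad\text{for all }T\in\R^{d\times q}.
\end{equation}
Its first part gives $G_*=G(A_*)$.

For $A\in E+\cV$, split the singular value decomposition as $A=A_1+A_2$, where $A_2$ collects the terms whose singular values exceed $1/5$. Thus $\|A_1\|_2\le1/5$ and $A_2^\top A_1=0$. Set
\[
x=\|A_1-A_*\|_F,\qquad y=\|A_2\Omega(A)^{1/2}\|_F.
\]
By Lemma~\ref{lem:profile}(a), $y^2$ is at least the sum of $(1-\epsilon)a^2/(1+a^2)$ over the nonzero singular values $a$ of $A_2$. Each term is at least $24/650$, so
\begin{equation}\label{eq:rank}
\sqrt{\rank A_2}\le5.25\,y.
\end{equation}

\begin{lemma}\label{lem:ray}
Under \eqref{eq:cond}, every $A\in E+\cV$ satisfies
\begin{equation}\label{eq:ray}
\langle G(A),A-A_*\rangle\ge(x+y)^2/20.
\end{equation}
Consequently, $f(A)=J\{A,\Omega(A)\}$ increases strictly along every ray from $A_*$ in $E+\cV$, and $\hat\Omega=\Omega(A_*)$ is the only stationary point and the global minimizer of $F$.
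\end{lemma}

\begin{proof}
Write $\Omega=\Omega(A)$ and $\Omega_1=\Omega(A_1)$. Since $A^\top A=A_1^\top A_1+A_2^\top A_2$, Lemma~\ref{lem:profile}(a) and (b) give $0\preceq\Omega_1-\Omega\preceq I$. By (c),
\[
\|\Omega_1-\Omega\|_F^2\le\tr(\Omega_1-\Omega)
\le\tr\{(\Omega_1-\Omega)(I+A_1^\top A_1)\}
=\tr(\Omega A_2^\top A_2)=y^2.
\]
As $\Omega\preceq I$, it follows that
\[
\|G(A)-G(A_1)\|_F=\|A_2\Omega+A_1(\Omega-\Omega_1)\|_F\le1.2\,y.
\]
Because $A-A_*\in\cV$, we have $\|P_\perp A_2\|_F=\|P_\perp(A_1-A_*)\|_F\le x$. Hence \eqref{eq:cond} and \eqref{eq:rank} give $\langle G_*,A_2\rangle\le0.35\,xy$. Also $\langle G(A),A_2\rangle=y^2$, and Lemma~\ref{lem:profile}(d) gives $\langle G(A_1)-G_*,A_1-A_*\rangle\ge0.8\,x^2$. Using $\langle G_*,A-A_*\rangle=0$, we obtain
\begin{align*}
\langle G(A),A-A_*\rangle
={}&\langle G(A),A_2\rangle-\langle G_*,A_2\rangle\\
&+\langle G(A_1)-G_*,A_1-A_*\rangle+\langle G(A)-G(A_1),A_1-A_*\rangle\\
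\ge{}&y^2+0.8\,x^2-1.55\,xy.
\end{align*}
Subtracting $(x+y)^2/20$ leaves $0.95y^2+0.75x^2-1.65xy$. This is nonnegative because $1.65^2<4(0.95)(0.75)$, and \eqref{eq:ray} follows.

By \eqref{eq:rank}, $x+y=0$ only when $A=A_*$. The map $\Omega(A)$ is smooth by the implicit function theorem, and $\nabla f=2G$. This proves the statement about rays. A matrix $\Omega$ is stationary for $F$ exactly when $\Omega=\Omega(A)$ for some $A\in E+\cV$ with $G(A)\in\cV^\perp$. The point $A_*$ has this property, and \eqref{eq:ray} excludes every other point. Finally, $F(\Omega)\ge f(A_\Omega)\ge f(A_*)=F(\hat\Omega)$ for all $\Omega$.
\end{proof}

\subsection*{S3. Convergence of the sweep}

\begin{lemma}\label{lem:rate}
Under \eqref{eq:cond}, there is a universal $c_1\in(0,1)$ such that every $\Omega\succ0$ satisfies
\[
F(\Omega)-F(\Omega^+)\ge c_1\lambda\min\{F(\Omega)-F(\hat\Omega),1\}.
\]
The iterates of \eqref{eq:sweep} converge to $\hat\Omega$, and the Hessian of $F$ at $\hat\Omega$ is invertible.
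\end{lemma}

\begin{proof}
Put $\Lambda=\Omega^{1/2}\nabla F(\Omega)\Omega^{1/2}$ and $\varrho=\|\Lambda\|_F$. The eigenvalues $r_j$ of $\Lambda$ exceed $-1$, and $\Omega^+=\Omega^{1/2}(I+\lambda\Lambda)^{-1}\Omega^{1/2}$. The function $F+\log\det$ is concave, being a minimum of linear functions plus a concave function. Its tangent bound at $\Omega$ gives
\begin{equation}\label{eq:descent}
\begin{aligned}
F(\Omega)-F(\Omega^+)
&\ge\sum_j\Bigl\{1+r_j-\frac{1+r_j}{1+\lambda r_j}-\log(1+\lambda r_j)\Bigr\}\\
&=\sum_j\int_0^\lambda\frac{(1-s)r_j^2}{(1+sr_j)^2}\,ds
\ge\frac{\lambda\varrho^2}{2(1+\varrho)^2}.
\end{aligned}
\end{equation}
This proves the stated inequality when $\varrho>1/500$.

Suppose that $\varrho\le1/500$. Put $A=A_\Omega$, $\Omega'=\Omega(A)$ and $H=\Omega^{-1/2}\Omega'\Omega^{-1/2}-I$. Since $\nabla\phi(\Omega')-\nabla\phi(\Omega)=-\nabla F(\Omega)$, inequality \eqref{eq:mono} gives
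\[
\varrho\|H\|_F\ge-\langle\Lambda,H\rangle
\ge(1-\epsilon)\tr\{H^2(I+H)^{-1}\}
\ge\frac{(1-\epsilon)\|H\|_F^2}{1+\|H\|_F}.
\]
Thus $\|H\|_F\le2\varrho$ and $\Omega\preceq2\Omega'\preceq2I$. By convexity of $J(A,\cdot)$,
\[
F(\Omega)-f(A)\le-\langle\Lambda,H\rangle\le2\varrho^2.
\]
Lemma~\ref{lem:profile}(a) gives $\|A\Omega^{1/2}\|_2\le\sqrt2$ and $\|(A-A_*)\Omega^{1/2}\|_F\le\sqrt2(x+y)$. Because $A\Omega\in\cV^\perp$, \eqref{eq:ray} yields
\[
\frac{(x+y)^2}{20}\le\langle A(\Omega'-\Omega),A-A_*\rangle
=\langle A\Omega^{1/2}H,(A-A_*)\Omega^{1/2}\rangle\le4\varrho(x+y).
\]
Hence $x+y\le80\varrho\le0.16$, and \eqref{eq:rank} forces $A_2=0$. Since $A_*\hat\Omega\in\cV^\perp$,
\[
f(A)-f(A_*)\le J(A,\hat\Omega)-J(A_*,\hat\Omega)=\|(A-A_*)\hat\Omega^{1/2}\|_F^2\le x^2.
\]
Therefore $F(\Omega)-F(\hat\Omega)\le6402\varrho^2$. With \eqref{eq:descent}, this proves the inequality in the remaining case.

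In the same case, Lemma~\ref{lem:profile}(d) gives
\begin{equation}\label{eq:error}
\|\Omega-\hat\Omega\|_F\le2\|H\|_F+x/2\le44\varrho\le88\|\nabla F(\Omega)\|_F.
\end{equation}
Since $F$ is bounded below, \eqref{eq:descent} shows that $\varrho\to0$ along the iterates, so they converge to $\hat\Omega$. Inequality \eqref{eq:error} holds in a neighborhood of $\hat\Omega$, so the Hessian there has trivial kernel.
\end{proof}

\subsection*{S4. Verification of the condition}

We use four published results.
\begin{enumerate}
\item[(R1)] A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2b^2)}$ \citep[Theorem 5.6]{Boucheron2013}.
\item[(R2)] The least singular value of an $a\times q$ standard Gaussian matrix, $a\ge q$, is below $\sqrt a-\sqrt q-t$ with probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{Davidson2001}.
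\item[(R3)] Let $\xi$ be a centered random vector with $\Pr(\langle\xi,u\rangle>t)\le e^{-t^2/(2b^2)}$ for all unit $u$ and $t>0$. If a set $\mathcal T$ of unit vectors has $\delta$-packing numbers $\mathcal M(\delta)$, then $\E\sup_{u\in\mathcal T}\langle\xi,u\rangle\le Cb\int_0^2\{\log\mathcal M(\delta)\}^{1/2}d\delta$ for a universal $C$. This is Dudley's inequality \citep[Theorem 8.1.3]{Vershynin2018}.
\item[(R4)] If $\ell\ge a$, then $\ell$ real polynomials of degree at most two in $a$ variables realize at most $(8e\ell/a)^a$ sign vectors in $\{-1,1\}^\ell$ \citep[Theorem 3]{Warren1968}.
\end{enumerate}

The projection $P_\perp$ can nearly annihilate a low-rank matrix, so the usual net of low-rank matrices does not suffice for \eqref{eq:cond}. The next lemma combines the random-separation argument of \citet{Dudley1978} with (R4), which \citet{Srebro2005} applied to low-rank matrices. \citet{ZhangKileel2023} give related covering bounds that include a logarithm of the ambient dimension.

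\begin{lemma}\label{lem:cover}
Let $\mathcal P$ be any linear map from $\R^{d\times q}$ to itself. For $k\ge1$ and $0<\delta\le2$, the set
\[
\mathcal T_k(\mathcal P)=\{\mathcal PT/\|\mathcal PT\|_F:\rank T\le k,\ \mathcal PT\ne0\}
\]
has packing numbers satisfying $\log\mathcal M(\delta)\le2k(d+q)\log\{8e(1+2\pi/\delta)\}$.
\end{lemma}

\begin{proof}
Take $\mathcal M\ge2$ points of the set at mutual distances at least $\delta$. Put $a=k(d+q)$ and $\ell=a+\lfloor2\pi\delta^{-1}\log\mathcal M\rfloor$. The angle between any two points is at least $\delta$, so a uniformly random hyperplane through the origin separates them with probability at least $\delta/\pi$. Since $\binom{\mathcal M}2e^{-\ell\delta/\pi}<1$, there are normal vectors $\zeta_1,\ldots,\zeta_\ell$ that give the points distinct sign vectors in $\{-1,1\}^\ell$.

Write $T=T_1T_2^\top$ with $T_1\in\R^{d\times k}$ and $T_2\in\R^{q\times k}$. The signs are those of the quadratic polynomials $\langle\zeta_j,\mathcal P(T_1T_2^\top)\rangle$ in $a$ variables. With $z=a^{-1}\log\mathcal M$, (R4) gives
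\[
e^z\le8e(1+2\pi z/\delta)\le8e(1+2\pi/\delta)e^{z/2},
\]
where we used $\max(1,z)\le e^{z/2}$. Taking logarithms completes the proof.
\end{proof}

\begin{lemma}\label{lem:prob}
Under Assumption 1, or the assumptions of Theorem~\ref{thm:ml}, we have $d/N\le1/25$. With probability at least $1-e^{-c_0n}$, $S\succ0$ and \eqref{eq:cond} holds.
\end{lemma}

\begin{proof}
The first claim follows from $d\le2p$ and $N\ge n\ge C_0p$. Let $B^\circ$ attain the minimum in \eqref{eq:misfit}, and put $M^\circ=M-X(Z\odot B^\circ)$. The matrices
\[
\Xi=U^\top(Y-M)\Sigma_0^{-1/2},\qquad \Xi_\perp=U_\perp^\top(Y-M)\Sigma_0^{-1/2}
\]
are independent and standard Gaussian. We have $U_\perp^\top Y\Sigma_0^{-1/2}=\Xi_\perp+U_\perp^\top M^\circ\Sigma_0^{-1/2}$. By (R2), with probability at least $1-e^{-n/32}$ its least singular value is at least
\[
\sqrt{n-p}-\sqrt q-\sqrt n/4-\Delta\ge\sqrt n/2,
\]
for large $C_0$. On this event $S\succeq n\Sigma_0/4$, so $\|\Sigma_0^{1/2}S^{-1/2}\|_2\le2/\sqrt n$.

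Condition on such a value of $\Xi_\perp$. This fixes $S$, $\cV$ and the maps $A_*(\cdot)$ and $G_*(\cdot)$. Take $E=\cA(B^\circ)=E_0+E_1$, where
\[
E_0=\begin{pmatrix}U^\top M^\circ\\ B^\circ/\sigma_B\end{pmatrix}S^{-1/2},\qquad
E_1=\begin{pmatrix}\Xi\Sigma_0^{1/2}S^{-1/2}\\0\end{pmatrix}.
\]
Then $\|E_0\|_F\le2\Delta/\sqrt n$. Put $b=5/(2\sqrt n)$. As a function of $\Xi$, the matrix $G_*(E_1)$ is odd and $b$-Lipschitz. It therefore has mean zero, and by (R1) it satisfies the hypothesis of (R3). Lemma~\ref{lem:cover} gives
\[
\E\sup_{u\in\mathcal T_k(P_\perp)}\langle G_*(E_1),u\rangle\le C'b\sqrt{k(d+q)}
\]
for a universal $C'$; if the set is empty there is nothing to bound. The supremum is itself $b$-Lipschitz in $\Xi$. By (R1), it exceeds its mean by more than $\sqrt k/60$ with probability at most $e^{-kn/45000}$. Also $\|G_*(E)-G_*(E_1)\|_F\le b\Delta$.

For large $C_0$, both $C'b\sqrt{d+q}$ and $b\Delta$ are at most $1/60$. Outside an event of probability at most $\sum_{k\ge1}e^{-kn/45000}$, we thus have
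\[
\sup_{u\in\mathcal T_k(P_\perp)}\langle G_*(E),u\rangle\le\sqrt k/20\qquad\text{for all }k\ge1.
\]
Since $\langle G_*,T\rangle=\langle G_*,P_\perp T\rangle$, this gives the second part of \eqref{eq:cond}. The same argument applies to $A_*$, with $k=1$ and the identity in place of $P_\perp$. It gives $\|A_*(E)\|_2\le1/20$ outside an event of probability at most $e^{-n/45000}$. Because $n\ge C_0$, the failure probabilities sum to at most $e^{-c_0n}$.

For Theorem~\ref{thm:ml}, let $\Delta^2$ be the minimum in its statement and $B^\circ\in\mathcal B$ a minimizer. Put $M^\circ=M-XB^\circ$ and delete the lower blocks of $E_0$ and $E_1$. The rest is unchanged.
\end{proof}

\subsection*{S5. Proofs of the results in Section 3}

\begin{proof}[Proof of Theorems~\ref{thm:unique} and \ref{thm:rate}]
Work on the event of Lemma~\ref{lem:prob}. Lemma~\ref{lem:ray} gives Theorem~\ref{thm:unique}(i). The map $(W,\Omega)\mapsto(\Omega^+)^{-1}-\Omega^{-1}$ is smooth near $\{Z\}\times\mathcal K$, and at $W=Z$ it equals $\lambda\nabla F$ after normalization. Its only zero there is $\hat\Omega$, at which its derivative in $\Omega$ is invertible by Lemma~\ref{lem:rate}. For $W$ near $Z$, the implicit function theorem gives exactly one zero near $\hat\Omega$, and compactness excludes zeros in the rest of $\mathcal K$. This proves (ii).

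Lemma~\ref{lem:rate} gives convergence and \eqref{eq:rate}. There are at most $g_0/(c_1\lambda)$ steps with $g_t>1$, and each later step multiplies $g_t$ by at most $e^{-c_1\lambda}$. This gives the bound on $t$. For the converse we may assume $m>p$. By \eqref{eq:sweep},
\[
\Omega^+\preceq(1-\lambda)^{-1}\Omega=\{1+N/(m-p)\}\Omega.
\]
Hence $\Omega^{(t)}\preceq e^{tN/(m-p)}\Omega^{(0)}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:selected}]
At most $(mq+1)^{s_k}\le e^{c_0n_k/2}$ patterns have $|Z_k|\le s_k$, and (A2) is a nonrandom condition on the pattern. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ml}]
Use the reduction in Section S1 with $\theta=0$. The stationary points of $J$ on $(E+\cV)\times\{\Omega\succ0\}$ are the pairs $(A_\Omega,\Omega)$ with $\nabla F(\Omega)=0$. The profile log-likelihood is $-nf/2$ up to a constant. The claims now follow from Lemmas~\ref{lem:ray}, \ref{lem:rate} and \ref{lem:prob}.
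\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:summary}]
By \eqref{eq:psd}, some matrices $X$ and $Y$ have cross-products $nD$, $n\hat B$ and $nL$. Their number of rows plays no role in Section S1, where we keep $N=\nu+n+p$. Since $n\ge49p$, we have $d/N\le1/25$. Here $S=\Psi+n(L-L_Z)$, and for $E=\cA(0)$ the trace in the proposition equals $\|E\|_F^2$. The maps $A_*$ and $G_*$ vanish at zero and are $(5/4)$-Lipschitz. Hence $\|A_*\|_F$ and $\|G_*\|_F$ are at most $1/16$, and \eqref{eq:cond} holds. The proof of Theorems~\ref{thm:unique} and \ref{thm:rate} uses nothing further.
\end{proof}

\subsection*{S6. Proof of Proposition~\ref{prop:examples}}

We return to the original variables, with $\Sigma=\Omega^{-1}$. Evaluating the Gaussian integral over $B$ shows that \eqref{eq:elbo} equals
\[
-2\log p(Y\mid\Sigma,Z)+\nu\log\det\Sigma+\tr(\Sigma^{-1}\Psi)
\]
up to a constant. Let $u_i^\top$ be row $i$ of $X^\top Y/\sqrt n$. Put $\Gamma_i=\diag(Z_{i1},\ldots,Z_{iq})$ and $\Sigma_{[i]}=\Sigma+n\sigma_B^2\Gamma_i\Sigma\Gamma_i$. Since $X^\top X=nI_p$, up to a constant,
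\begin{equation}\label{eq:orth}
-2\cL=(\nu+n-p)\log\det\Sigma+\tr(\Sigma^{-1}S)
+\sum_{i=1}^p\bigl(\log\det\Sigma_{[i]}+u_i^\top\Sigma_{[i]}^{-1}u_i\bigr).
\end{equation}
Let $\gamma$ and $\gamma^c$ index the ones and zeros in row $i$ of $Z$. For fixed $q$ and $\sigma_B^2$, block inversion gives
\[
\log\det\Sigma_{[i]}=|\gamma|\log(n\sigma_B^2)+\log\det\Sigma_{\gamma,\gamma}+\log\det\Sigma_{\gamma^c,\gamma^c}+O(n^{-1}).
\]
It also shows that $\Sigma_{[i]}^{-1}$ is within $O(n^{-1})$ of $(\Sigma_{\gamma^c,\gamma^c})^{-1}$ padded with zeros. Both expansions are locally uniform in $\Sigma$.

In Scenarios I and III, the law of large numbers therefore shows that $-2\cL/n$, after subtraction of a constant, converges locally uniformly in probability. With probability tending to one, any fixed neighborhood of a strict local minimizer of the limit contains a local minimizer of $-\cL$. It remains to identify the minimizers of the limits.

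\medskip\noindent\textit{Scenario I.} Put $v=1-\Sigma_{12}^2/(\Sigma_{11}\Sigma_{22})\in(0,1]$. The limit obtained from \eqref{eq:orth} is
\begin{align*}
&\frac12\log\det\Sigma+\frac1{16}\tr\Sigma^{-1}
+\sum_{r=1}^2\Bigl(\frac12\log\Sigma_{rr}+\frac1{4\Sigma_{rr}}\Bigr)\\
&\qquad=\frac12\log v+\sum_{r=1}^2\Bigl(\log\Sigma_{rr}+\frac{4v+1}{16v\Sigma_{rr}}\Bigr).
\end{align*}
For given $v$, the unique minimum is at $\Sigma_{11}=\Sigma_{22}=(4v+1)/(16v)$. The resulting function of $v$ has derivative $(4v-3)/\{2v(4v+1)\}$. There are thus exactly two minimizers, with $v=3/4$ and $\Sigma_{rr}=1/3$. This proves (i).

\medskip\noindent\textit{Scenario II.} Under \eqref{eq:gauss}, the two rows of $B$ are independent, and row $r$ has precision $\Omega/t+n\Omega_{rr}e_re_r^\top$. Hence $-2\cL=\min_BJ_t(B,\Omega)$ up to a constant, where
\begin{align*}
J_t(B,\Omega)={}&-(\nu+n)\log\det\Omega+\tr\bigl[\Omega\{R(B)^\top R(B)+t^{-1}(I+B^\top B)\}\bigr]\\
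&+\sum_{r=1}^2\log\{(nt)^{-1}+\Omega_{rr}\Sigma_{rr}\}.
\end{align*}
The last sum is nonnegative because $\Omega_{rr}\Sigma_{rr}\ge1$. It follows that $J_t$ has compact sublevel sets.

The matrix $R(B)$ is square, and
\[
\det R(B)=\alpha_0+\alpha_1B_{11}+\alpha_2B_{22}+\alpha_3B_{11}B_{22},
\]
where the $\alpha_j$ are polynomials in $Y$. Suppose that the columns satisfy $Y_1=X_2$ and $Y_2=X_1$ and that $Y$ is invertible. Then $\det R(B)=\alpha_3(B_{11}B_{22}-1)$ with $\alpha_3\ne0$. Thus the polynomial $\alpha_3(\alpha_0\alpha_3-\alpha_1\alpha_2)$ is not identically zero, and it is nonzero almost surely.

On the hyperplane $B_{11}=-\alpha_2/\alpha_3$, the determinant is then a nonzero constant. Minimizing $-(\nu+n)\log\det\Omega+\tr\{\Omega R(B)^\top R(B)\}$ over $\Omega$ shows that $J_t$ is bounded below on this hyperplane, uniformly in $t$. On either side of it we can choose $B$ with $R(B)v=0$ for a unit vector $v$. At this $B$,
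\[
J_t(B,I+tvv^\top)\le-(\nu+n-2)\log t+O(1)\longrightarrow-\infty.
\]
For large $t$, the function $J_t$ therefore has a local minimizer in each open half-space. For each $\Omega$ it is a strictly convex quadratic in $B$, whose minimizer is continuous in $\Omega$. The two local minimizers thus have different values of $\Omega$, and both values are local maximizers of $\cL$. This proves (ii).

\medskip\noindent\textit{Scenario III.} Here $S/n\to I$ and $u_i/\sqrt n\to\beta e_i$ in probability. The limit obtained from \eqref{eq:orth} is
\[
\log\det\Sigma+\tr\Sigma^{-1}+\sum_{i=1}^q\frac{\beta^2}{\Sigma_{ii}}
=\min_{A}\bigl[\log\det\Sigma+\tr\{\Sigma^{-1}(I+A^\top A)\}\bigr],
\]
where $A$ ranges over $q\times q$ matrices with all diagonal entries equal to $\beta$. Its minimizers are the matrices $I+A^\top A$ for which the singular values $a_j$ of $A$ minimize $\sum_j\log(1+a_j^2)$. Every admissible $A$ has $\sum_ja_j\ge\tr A=q\beta$, with equality only when $A$ is symmetric and positive semidefinite.

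Consider the relaxed problem of minimizing $\sum_j\log(1+a_j^2)$ subject to $a_j\ge0$ and $\sum_ja_j\ge q\beta$. At a solution the last constraint is an equality. The function $\log(1+a^2)$ is strictly convex on $[0,1]$ and strictly concave on $[1,\infty)$. Hence at most one coordinate exceeds one, and the coordinates not exceeding one are equal. By the condition on $\beta$, the vector $(q\beta,0,\ldots,0)$ has a smaller value than the constant vector. Up to order, every solution therefore has the form $(a_1,a_2,\ldots,a_2)$ with $a_1>a_2$. There are finitely many solutions, because along this family the objective is a nonconstant analytic function of $a_2\in[0,\beta]$.

The admissible matrices with these singular values are exactly
\[
A=a_2I+(a_1-a_2)\,ss^\top/q,\qquad s\in\{-1,1\}^q.
\]
The relaxed minimum is thus attained. The limit has finitely many minimizers, so each is strict, and there are at least $2^{q-1}$ of them. This proves (iii).\qed

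\end{document}
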